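# A sharp comparison theorem for preconditioned modulus-based relaxation methods for linear complementarity problems of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Yuan and Zhang stated that a preconditioner built from the negative entries of $q$ does not increase the convergence factor of the new modulus-based Gauss–Seidel method for the linear complementarity problem LCP$(A,q)$ with an $H_+$-matrix. The factor is the spectral radius of the standard error majorant. Their statement can fail when $A$ has positive off-diagonal entries. For every $H_+$-matrix and every $q\not\ge0$, we construct preconditioners that keep the solution and do not increase the factor of any sequence of AOR sweeps with $0\le\beta\le\alpha\le1$. For a single sweep and irreducible $A$ of order at least two, the two main choices decrease it strictly. For a single sweep with $\alpha=1$, we bound the new factor by a power of the old one, with a sharp exponent given by the cycles of the graph of $A$. We also minimize the factor over all left preconditioners that keep the $H_+$ property and are valid whenever a given set of solution components is positive. For $M$-matrices we solve the same minimization problem when only the sign pattern of $q$ is given.

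**Keywords:** linear complementarity problem; $H_+$-matrix; modulus-based matrix splitting method; optimal preconditioner; comparison theorem

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $z$ with
$$z\ge0,\qquad v:=Az+q\ge0,\qquad z^\top v=0. \tag{1.1}$$
Large sparse instances come from obstacle problems, contact mechanics and option pricing. They are often solved by the modulus-based matrix splitting method of Bai [1] or by one of its variants; see the review [2]. We study the new modulus-based matrix splitting (NMMS) method of Wu and Li [3]. For a splitting $A=M-N$ and a positive diagonal matrix $\Omega$, it reads
$$(\Omega+M)z^{m+1}=Nz^m+|(A-\Omega)z^m+q|-q. \tag{1.2}$$

Two kinds of preconditioning have been developed. Li and Zheng [4] and Wu, Peng and Li [5] precondition the modulus equation and prove convergence for $H_+$-matrices. Other authors replace $(A,q)$ by $(PA,Pq)$. This can change the solution, as Edalatpanah [6] pointed out. For an $M$-matrix, however, $q_k<0$ forces the $k$th solution component to be positive, so multiples of row $k$ can safely be added to other rows. Comparison theorems for $M$-matrices were obtained by Dai et al. [7, 8] and by Miao and Zhang [9].

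Yu, Yuan and Zhang [10] proposed an extension to $H_+$-matrices. Their preconditioner has unit diagonal and entries $|a_{ik}|/a_{kk}$ in the columns with $q_k<0$. Write $A=D-L-U$, $F=2D-|L|$ and $G=|L|+2|U|$, and use bars for the corresponding matrices of $PA$. Their main result [10, Theorem 5.1] asserts that, if $PA$ is an $H_+$-matrix, then
$$\rho(\bar F^{-1}\bar G)\le\rho(F^{-1}G)<1. \tag{1.3}$$
The proof uses $\langle PA\rangle=P\langle A\rangle$, which holds for $M$-matrices but not in general. In Example 6.1 both (1.3) and the preservation of the solution fail.

We prove a comparison theorem that holds for all $H_+$-matrices and is stronger than (1.3) even for $M$-matrices.

- For every $q\not\ge0$ we identify a nonempty set $K$ of positive solution components, using a vector $x>0$ with $\langle A\rangle x>0$. From $K$ we build a sparse preconditioner $P_1$ and a complete one $P_*$. For $M$-matrices, $P_1$ is the preconditioner of [8, 10] up to row scaling.
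- Inequality (1.3) holds for both, with no assumption on $PA$. It extends to all sequences of AOR sweeps with $0\le\beta\le\alpha\le1$, in any orderings. It is strict for a single sweep if $A$ is irreducible and $n\ge2$.
- If $K$ contains at least a fraction $\delta<1$ of the vertices of every cycle of the graph of $A$, then (1.3) improves to
$$\rho(\bar F^{-1}\bar G)\le\rho(F^{-1}G)^{1+\frac{\delta}{4-2\delta}}\ \text{ for }P_1,\qquad \rho(\bar F^{-1}\bar G)\le\rho(F^{-1}G)^{1+\frac{\delta}{2-2\delta}}\ \text{ for }P_*.$$
Both exponents are sharp.
- $P_*$ gives the smallest factor among all $P$ that keep the $H_+$ property and preserve every solution positive on $K$.
- For $M$-matrices we characterize the preconditioners that keep the $H_+$ property and are valid for a whole sign pattern of $q$, and we find the best one. Its factor can be $0$ when every preconditioner acting only through the columns with $q_k<0$ has factor $1-O(n^{-2})$.

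Several ingredients are classical. For linear systems, comparison theorems for elimination preconditioners are due to Milaszewicz [11], Noutsos and Tzoumas [12], and Wang and Song [13], among others. Comparing splittings through the inverses of their left-hand matrices is the approach of Neumann and Plemmons [14]. Our set $K$ is built from the $n$-step vector of Pang and Chandrasekaran [15]. In the tridiagonal Example 6.3, the optimal sign-pattern preconditioner reduces to the elimination of Brennan and Schwartz [16]. To our knowledge, the comparison for general $H_+$-matrix problems, the sharp exponents and the two optimality results are new.

Section 2 collects known facts, Section 3 constructs the method, and Section 4 proves convergence. The main theorems are in Section 5, followed by exact examples in Section 6 and conclusions in Section 7.

## 2. Preliminaries

Inequalities and absolute values are entrywise, and $\circ$ is the entrywise product. A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a $Z$-matrix with a nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix.

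We write $A=D-B$, where $D$ is the diagonal part of $A$. The graph of $A$ has an arc $i\to j$ when $i\ne j$ and $a_{ij}\ne0$. Paths and cycles are directed. A path contains its endpoints and may have length zero. For an index set $K$, its complement is denoted by $R$, its indicator vector by $\mathbf 1_K$, and $I_K=\operatorname{diag}(\mathbf 1_K)$.

**Lemma 2.1** ([17, 18]). *Let $A$ be an $H_+$-matrix. Its principal submatrices are $H_+$-matrices, its principal minors are positive, and $|A^{-1}|\le\langle A\rangle^{-1}$. For each $q$, problem (1.1) has a unique solution $z^*$.*

We put $v^*=Az^*+q$. If $q\ge0$, then $z^*=0$.

**Lemma 2.2** ([17]). *Let $X$ be a $Z$-matrix.*

1. *$X$ is an $M$-matrix if and only if $Xx>0$ for some $x>0$. In particular, it is one if $X\ge Y$ for an $M$-matrix $Y$.*
2. *If $X=F-G$ with $F^{-1}\ge0$ and $G\ge0$, then $X$ is an $M$-matrix if and only if $\rho(F^{-1}G)<1$.*
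3. *If $X$ is an $M$-matrix, then $(X^{-1})_{ij}>0$ if and only if its graph has a path from $i$ to $j$.*

We also use the following standard facts of Perron–Frobenius theory.

**Lemma 2.3.** *Let $T\ge0$ and $u>0$. Then*
$$\rho(T)=\lim_{m\to\infty}\|T^mu\|_\infty^{1/m}=\limsup_{m\to\infty}(\operatorname{tr}T^m)^{1/m}.$$
*Suppose that $Tu\le\lambda u$ with $\lambda>0$, and that every vertex has a path in the graph of $T$ to some $i$ with $(Tu)_i<\lambda u_i$. Then $\rho(T)<\lambda$.*

## 3. The preconditioned method

From now on $A$ is an $H_+$-matrix, and $x>0$ satisfies $\langle A\rangle x>0$. The all-ones vector will do if $A$ is strictly diagonally dominant by rows. In general, $x$ can be obtained from one linear system with $\langle A\rangle$.

Let $A^+$ contain the positive off-diagonal entries of $A$ and zeros elsewhere. Then $Z=A-A^+=\langle A\rangle+A^+$ is a $Z$-matrix. The positive vector $Zx$ is the $n$-step vector of [15].

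**Lemma 3.1.** *Let $q\not\ge0$, and put*
$$\tau=\max_i\frac{-q_i}{(Zx)_i},\qquad K=\{k:\ q_k+\tau(A^+x)_k<0\}. \tag{3.1}$$
*Then $K\ne\emptyset$ and $z_k^*>0$ for all $k\in K$. If $A$ is an $M$-matrix, then $K=\{k:q_k<0\}$.*

*Proof.* We have $\tau>0$. Let $t=\max_j z_j^*/x_j$ be attained at $i$. If $t>\tau$, then $z_i^*>0$, and
$$0=v_i^*\ge(Zz^*)_i+q_i\ge t(Zx)_i+q_i>0.$$
This is impossible, so $z^*\le\tau x$.

If $z_k^*=0$, then $(Zz^*)_k\le0$ and $0\le v_k^*\le q_k+\tau(A^+x)_k$, so $k\notin K$. An index $k$ attaining the maximum in (3.1) satisfies $q_k+\tau(A^+x)_k=-\tau(\langle A\rangle x)_k<0$, so it lies in $K$. For an $M$-matrix, $A^+=0$. $\square$

**Definition 3.1.** For each $i$, choose an index set $E_i\ni i$. Form $M_i$ from $A_{E_iE_i}$ by multiplying each off-diagonal entry by its own factor in $[0,1]$. Let row $i$ of $P$ be row $i$ of $M_i^{-1}$ on $E_i$, and zero elsewhere. We call $P$ an *elimination matrix* for $A$. It is *based on $K$* if $E_i=K\cup\{i\}$ for all $i$.

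Each $M_i$ is an $H_+$-matrix by Lemma 2.2, so $P$ is well defined. The two main elimination matrices based on $K$ are
$$P_1=D^{-1}+D^{-1}BI_KD^{-1},\qquad P_*=(D-BI_K)^{-1}. \tag{3.2}$$
For $P_1$, the matrix $M_i$ keeps only the off-diagonal entries in row $i$. Thus $DP_1$ has unit diagonal and off-diagonal entries $-a_{ik}/a_{kk}$ in the columns $k\in K$. For $P_*$, the matrix $M_i$ keeps exactly the off-diagonal entries in the columns of $K$. If $A_{KK}$ is diagonal, then $P_1=P_*$.

**Lemma 3.2.** *Let $P$ be an elimination matrix for $A$. Then $P$ has a positive diagonal, $PA$ is an $H_+$-matrix, and*
$$\langle PA\rangle\langle A\rangle^{-1}\ge|P|. \tag{3.3}$$
*If $A$ is an $M$-matrix, then $P\ge0$ and $PA$ is an $M$-matrix.*

*Proof.* Fix $i$. Extend $M_i$ to an $n\times n$ matrix $M$, using the remaining diagonal entries of $A$ and zeros, and put $N=M-A$. Then $M$ is an $H_+$-matrix, $\langle A\rangle=\langle M\rangle-|N|$, and $e_i^\top P=e_i^\top M^{-1}$. The entry $p_{ii}$ is a quotient of principal minors of $M$, so it is positive.

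Put $y^\top=e_i^\top\langle M\rangle^{-1}\ge|e_i^\top P|$. We have
$$e_i^\top PA=e_i^\top-e_i^\top M^{-1}N,\qquad y^\top\langle A\rangle=e_i^\top-y^\top|N|,\qquad |e_i^\top M^{-1}N|\le y^\top|N|.$$
The row $y^\top\langle A\rangle$ is nonpositive outside position $i$, and $y^\top\langle A\rangle x>0$. Hence its $i$th entry is positive. It follows that $(PA)_{ii}>0$ and
$$e_i^\top\langle PA\rangle\ge y^\top\langle A\rangle.$$
Multiplying by $x$ gives $\langle PA\rangle x>0$, and multiplying by $\langle A\rangle^{-1}\ge0$ gives (3.3). If $A$ is an $M$-matrix, then $M^{-1}\ge0$ and $N\ge0$, which proves the last claim. $\square$

A *sweep* is a triple $s=(\alpha,\beta,\prec)$, where $0<\alpha\le1$, $0\le\beta\le\alpha$, and $\prec$ is a total order of the indices. In $A=D-L-U$, the matrix $-L$ contains the entries with $j\prec i$, and $-U$ those with $i\prec j$. A *schedule* $\mathbf s=(s_1,\dots,s_r)$ is a nonempty finite sequence of sweeps.

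**Method 3.1.** *Choose $K$ by (3.1), or as any nonempty set with $z_K^*>0$. Choose an elimination matrix $P$ based on $K$, and put $\bar A=PA$ and $\bar q=Pq$. From any $z^0$, repeat the sweeps of a schedule cyclically. In the sweep $(\alpha,\beta,\prec)$, write $\bar A=\bar D-\bar L-\bar U$, set*
$$\bar\Omega=\bar D/\alpha,\qquad \bar M=(\bar D-\beta\bar L)/\alpha,\qquad \bar N=\bar M-\bar A,$$
*and solve*
$$(\bar\Omega+\bar M)z^{m+1}=\bar Nz^m+|(\bar A-\bar\Omega)z^m+\bar q|-\bar q. \tag{3.4}$$

The choices $(\alpha,\beta)=(1,0)$ and $(1,1)$ give the Jacobi and Gauss–Seidel versions. A forward sweep followed by a backward sweep gives a two-step method. Positive row scaling of $P$ does not change the iterates.

**Remark 3.1.** Method 3.1 of [10] is written with $P\Omega$ in place of $\bar\Omega$. Its fixed points satisfy $\min(P\Omega z,P(Az+q))=0$, which need not hold at $z^*$ because $P\Omega$ is not diagonal. Our diagonal choice yields exactly the matrix $\bar F^{-1}\bar G$ in (1.3).

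## 4. Convergence analysis

For a sweep $s$, put $\gamma=\beta/2$ and
$$F_s=D-\gamma|L|,\qquad G_s=(1-\alpha)D+(\alpha-\gamma)|L|+\alpha|U|.$$
Then $F_s^{-1}\ge D^{-1}$ and $F_s-G_s=\alpha\langle A\rangle$. Define
$$T_s(A)=F_s^{-1}G_s=I-\alpha F_s^{-1}\langle A\rangle\ \ge\ \tfrac{\alpha}{2}D^{-1}|B|. \tag{4.1}$$
For a schedule, let $T_{\mathbf s}(A)=T_{s_r}(A)\cdots T_{s_1}(A)$. Its *convergence factor* is
$$\lambda_{\mathbf s}(A)=\rho(T_{\mathbf s}(A)).$$
These quantities are unchanged by positive row scaling of $A$. For the Gauss–Seidel sweep in the natural order, $T_s(A)$ is the matrix $F^{-1}G$ in (1.3).

**Theorem 4.1.** *For every $H_+$-matrix $A$ and every schedule, $\lambda_{\mathbf s}(A)<1$. In Method 3.1, LCP$(PA,Pq)$ has the same solution $z^*$ as (1.1), and each sweep $s$ satisfies*
$$|z^{m+1}-z^*|\le T_s(PA)\,|z^m-z^*|. \tag{4.2}$$
*The iterates converge to $z^*$ from every starting vector.*

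*Proof.* By (4.1), $T_s(A)x<x$ for each sweep. Thus $T_{\mathbf s}(A)x<x$ and $\lambda_{\mathbf s}(A)<1$.

Since $v_K^*=0$, the vector $\bar v=\bar Az^*+\bar q=Pv^*$ has entries $p_{ii}v_i^*$. Hence $z^*$ solves LCP$(\bar A,\bar q)$, and it is the only solution by Lemmas 3.2 and 2.1. Complementarity gives $|\bar v-\bar\Omega z^*|=\bar v+\bar\Omega z^*$, so $z^*$ is a fixed point of (3.4). Subtraction and Lemma 2.1 give
$$|z^{m+1}-z^*|\le\langle\bar\Omega+\bar M\rangle^{-1}\bigl(|\bar N|+|\bar A-\bar\Omega|\bigr)|z^m-z^*|.$$
Here $\langle\bar\Omega+\bar M\rangle=\frac2\alpha\bar F_s$ and $|\bar N|+|\bar A-\bar\Omega|=\frac2\alpha\bar G_s$. This proves (4.2), and convergence follows from $\lambda_{\mathbf s}(PA)<1$. $\square$

**Remark 4.1.** Suppose that $A$ is an $M$-matrix and $z^*>0$. Near $z^*$, the vector inside the modulus in (3.4) is negative, so the error is multiplied exactly by $T_s(PA)$. In this case $\lambda_{\mathbf s}(PA)$ is the true worst-case asymptotic rate per schedule. In general it is an upper bound for that rate.

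## 5. Comparison theorems

The first lemma compares two $H_+$-matrices through their comparison matrices.

**Lemma 5.1.** *Let $A$ and $\bar A$ be $H_+$-matrices such that $Q=\langle\bar A\rangle\langle A\rangle^{-1}$ is nonnegative with a positive diagonal. For every schedule,*
$$T_{\mathbf s}(\bar A)u\le T_{\mathbf s}(A)u\quad\text{whenever }\langle A\rangle u\ge0, \tag{5.1}$$
*and $\lambda_{\mathbf s}(\bar A)\le\lambda_{\mathbf s}(A)$. If $A$ is irreducible and $Q$ is not diagonal, then $\lambda_s(\bar A)<\lambda_s(A)$ for every single sweep $s$.*

*Proof.* After scaling the rows of $\bar A$, we may write $Q=I+C$, where $C\ge0$ has zero diagonal. Fix a sweep, drop the subscript $s$, and let $Y_L$ denote the strictly lower part of a matrix $Y$ with respect to $\prec$. From $\langle\bar A\rangle=(I+C)(D-|B|)$ we get
$$\bar D\le D,\qquad |\bar L|=|L|-C_LD+(C|B|)_L\ge|L|-C_LD+C_L|L|.$$
Since $\gamma^2\le\gamma$,
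$$\bar F\le D-\gamma|L|+\gamma C_LD-\gamma^2C_L|L|=(I+\gamma C_L)F.$$
Multiplying by $\bar F^{-1}\ge0$ on the left and by $F^{-1}\ge0$ on the right gives $F^{-1}\le\bar F^{-1}(I+\gamma C_L)$. As $\gamma\le\frac12$,
$$\bar F^{-1}Q\ge F^{-1}+\tfrac12\bar D^{-1}C.$$
By (4.1), every $u$ with $\langle A\rangle u\ge0$ therefore satisfies
$$\bar Tu\le Tu-\tfrac\alpha2\bar D^{-1}C\langle A\rangle u. \tag{5.2}$$

The identity $\langle A\rangle T=GF^{-1}\langle A\rangle$ shows that $T$ maps the cone $\{u:\langle A\rangle u\ge0\}$ into itself. If $\bar u\le u$ and $u$ lies in this cone, then $\bar T\bar u\le\bar Tu\le Tu$. Induction over the sweeps proves (5.1). Applying (5.1) with $u=x$ to repetitions of $\mathbf s$, and using Lemma 2.3, gives $\lambda_{\mathbf s}(\bar A)\le\lambda_{\mathbf s}(A)$.

Now let $A$ be irreducible and $C\ne0$. By (4.1), $T$ is irreducible, so $Tu=\lambda u$ for some $u>0$, where $\lambda=\lambda_s(A)\in(0,1)$. Moreover,
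$$\alpha\langle A\rangle u=(1-\lambda)Fu=\frac{1-\lambda}{\lambda}Gu>0.$$
Let $V$ be the set of indices of the nonzero rows of $C$. By (5.2), $\bar Tu\le\lambda u$, with strict inequality on $V$. Outside $V$, the rows of $\langle\bar A\rangle$ and $\langle A\rangle$ agree. Hence a shortest path from any vertex to $V$ in the graph of $A$ is also a path in the graph of $\bar A$, and by (4.1) in that of $\bar T$. Lemma 2.3 gives $\rho(\bar T)<\lambda$. $\square$

Call a family $\mathcal E=(E_1,\dots,E_n)$ *closed* if $i\in E_i$ for all $i$, and $E_j\subseteq E_i$ whenever $j\in E_i$. Let $P_{\mathcal E}$ be the elimination matrix with $M_i=A_{E_iE_i}$. The next lemma places no restriction on the signs or sizes of the entries of $P$.

**Lemma 5.2.** *Let $\mathcal E$ be closed. Let $P$ be a real matrix such that $PA$ is an $H_+$-matrix and $p_{ij}=0$ for $j\notin E_i$. Then $\lambda_{\mathbf s}(P_{\mathcal E}A)\le\lambda_{\mathbf s}(PA)$ for every schedule.*

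*Proof.* Put $\bar A=PA$, and let $\bar P_{\mathcal E}$ be formed from $\bar A$ as $P_{\mathcal E}$ is formed from $A$. Fix $i$ and put $E=E_i$. By closedness, the rows of $P$ indexed by $E$ vanish outside $E$. Thus $\bar A_{E\bullet}=P_{EE}A_{E\bullet}$, where $\bullet$ stands for all columns. Since $\bar A_{EE}$ is nonsingular, so is $P_{EE}$, and
$$\bar A_{EE}^{-1}\bar A_{E\bullet}=A_{EE}^{-1}A_{E\bullet}.$$
Taking row $i$ for each $i$ gives $\bar P_{\mathcal E}\bar A=P_{\mathcal E}A$. Now apply Lemmas 3.2 and 5.1 to $\bar A$ and its elimination matrix $\bar P_{\mathcal E}$. $\square$

**Theorem 5.1.** *Let $A$ be an $H_+$-matrix and $q\not\ge0$. Let $K$ be given by (3.1), or be any nonempty set with $z_K^*>0$.*

**(a)** *Every elimination matrix $P$ based on $K$ preserves the solution, and $PA$ is an $H_+$-matrix. For every schedule, (5.1) holds with $\bar A=PA$, and*
$$\lambda_{\mathbf s}(P_*A)\le\lambda_{\mathbf s}(PA)\le\lambda_{\mathbf s}(A)<1.$$

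**(b)** *If $A$ is irreducible and such a $P$ is not diagonal, then $\lambda_s(PA)<\lambda_s(A)$ for every single sweep. For irreducible $A$ with $n\ge2$, this applies to $P_1$ and $P_*$.*

**(c)** *Let $s$ be a single sweep with $\alpha=1$. Suppose that every cycle of the graph of $A$ has at least a fraction $\delta\in[0,1)$ of its vertices in $K$. Put*
$$\eta(\varepsilon)=1+\Bigl(1-\frac\beta2\Bigr)\frac{\varepsilon}{1-\varepsilon}.$$
*Then*
$$\lambda_s(P_1A)\le\lambda_s(A)^{\eta(\delta/2)},\qquad \lambda_s(P_*A)\le\lambda_s(A)^{\eta(\delta)}. \tag{5.3}$$
*For each $\beta\in[0,1]$ and each rational $\delta\in(0,1)$, neither exponent can be increased, even for $M$-matrices.*

**(d)** *Let $P$ be any real matrix such that $PA$ is an $H_+$-matrix. Suppose that LCP$(PA,Pq')$ and LCP$(A,q')$ have the same solution whenever the solution of the latter is positive on $K$. Then $\lambda_{\mathbf s}(P_*A)\le\lambda_{\mathbf s}(PA)$ for every schedule.*

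*Proof.* (a) All claims except $\lambda_{\mathbf s}(P_*A)\le\lambda_{\mathbf s}(PA)$ follow from Theorem 4.1 and Lemmas 3.2 and 5.1.

The family $E_i=K\cup\{i\}$ is closed. Row $i$ of $P_*$ is supported in $E_i$. Row $i$ of $P_*A=I-P_*BI_R$ vanishes on $E_i\setminus\{i\}$ and is positive at $i$. Hence $P_*$ equals $P_{\mathcal E}$ up to positive row scaling, and Lemma 5.2 gives the remaining inequality.

(b) By (3.3), $Q$ is not diagonal if $P$ is not, so Lemma 5.1 applies. If $A$ is irreducible and $n\ge2$, choose $k\in K$ and $i\ne k$ with $a_{ik}\ne0$. Then $(P_1)_{ik}\ne0$ and $(P_*A)_{ik}=0$. Thus neither $P_1$ nor $P_*$ is diagonal.

(c) For $0<t<1$, put $g(t)=\gamma+(1-\gamma)/t$, and define the matrix $f(t)$ by
$$f_{ii}(t)=1,\qquad f_{ij}(t)=g(t)\ \text{ if }j\prec i,\qquad f_{ij}(t)=1/t\ \text{ if }i\prec j.$$
Since $\alpha=1$, we have $F_s-G_s/t=f(t)\circ\langle A\rangle$. By Lemma 2.2, every $H_+$-matrix $A$ therefore satisfies
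$$\lambda_s(A)<t\iff f(t)\circ\langle A\rangle\text{ is an $M$-matrix}. \tag{5.4}$$
Let $J=D^{-1}|B|$ and fix $t\in(\lambda_s(A),1)$. Then $\sigma:=\rho(f(t)\circ J)<1$.

With $\tilde J=D^{-1}B$, formula (3.2) gives
$$I-P_1A=\tilde JI_R+\tilde JI_K\tilde J,\qquad I-P_*A=\sum_{r\ge0}(\tilde JI_K)^r\tilde JI_R.$$
In either case, let $H$ be the right-hand side with $J$ in place of $\tilde J$. The series converges because $\rho(J)<1$, and $\langle PA\rangle\ge I-H$. Put $\varepsilon=\delta/2$ for $P=P_1$, put $\varepsilon=\delta$ for $P=P_*$, and write $\eta=\eta(\varepsilon)$.

The entry $h_{ij}$ is a sum of products of entries of $J$ along certain walks from $i$ to $j$, which we call *blocks*.

- For $P_1$, a block is one arc ending in $R$, or two arcs with middle vertex in $K$.
- For $P_*$, a block is a walk of positive length that ends in $R$ and has all its interior vertices in $K$.

In each case no block is a proper initial segment of another. So a walk has at most one decomposition into blocks.

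Consider a closed walk with $l$ arcs that consists of $m$ blocks. These blocks have $l-m$ interior vertices in total. A closed walk decomposes into cycles, so at least $\delta l$ of its arcs end in $K$. The number of arcs ending in $K$ is $l-m$ for $P_*$, and at most $2(l-m)$ for $P_1$. In both cases $l-m\ge\varepsilon l$, which gives
$$(1-\gamma)(l-m)\ge(\eta-1)m. \tag{5.5}$$

Next we compare weights. The weighted arithmetic–geometric mean inequality gives $1/t\ge g(t)\ge t^{-(1-\gamma)}\ge1$. If $i\prec j$, every walk from $i$ to $j$ contains an ascending arc. Hence, along a block from $i$ to $j$ with $r$ interior vertices, the product of the entries of $f(t)$ is at least $t^{-(1-\gamma)r}f_{ij}(t)$. Also $f_{ij}(t^\eta)\le t^{1-\eta}f_{ij}(t)$.

The contribution of our closed walk to $\operatorname{tr}\bigl((f(t^\eta)\circ H)^m\bigr)$ is therefore at most $t^{(1-\gamma)(l-m)-(\eta-1)m}$ times its contribution to $\operatorname{tr}\bigl((f(t)\circ J)^l\bigr)$. By (5.5), this multiplier is at most $1$. Summing over closed walks and using uniqueness of the decomposition, we obtain
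$$\operatorname{tr}\bigl((f(t^\eta)\circ H)^m\bigr)\le\sum_{l\ge m}\operatorname{tr}\bigl((f(t)\circ J)^l\bigr)\le\frac{n\sigma^m}{1-\sigma}.$$
By Lemma 2.3, $\rho(f(t^\eta)\circ H)<1$. Thus the $Z$-matrix $f(t^\eta)\circ\langle PA\rangle\ge I-f(t^\eta)\circ H$ is an $M$-matrix, and (5.4) gives $\lambda_s(PA)<t^\eta$. Letting $t\downarrow\lambda_s(A)$ proves (5.3). Sharpness is proved in Example 6.2.

(d) Fix $j\in R$. Let $z$ have entry $0$ at $j$ and entries $1$ elsewhere, and put $q'=e_j-Az$. Then $z$ solves LCP$(A,q')$ and is positive on $K$. By assumption, $P(Az+q')=Pe_j$ is nonnegative and complementary to $z$. Hence $p_{ij}=0$ for all $i\ne j$. Row $i$ of $P$ is therefore supported in $K\cup\{i\}$, and Lemma 5.2 applies as in (a). $\square$

For an $M$-matrix, the sign pattern of $q$ carries more information than the positivity of $z_K^*$. We now determine exactly how a left preconditioner can use it. For $K\ne\emptyset$, put
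$$\mathcal Q_K=\{q:\ q_K<0,\ q_R\ge0\},$$
$$E_i=K\cup\{j\in R:\ \text{every path from $i$ to $K$ in the graph of $A$ contains }j\}. \tag{5.6}$$
In the language of flow graphs, the added vertices are the dominators of $i$.

This family is closed. Indeed, $i\in E_i$ for all $i$, and $E_k=K$ for $k\in K$. If $j\in E_i\cap R$, then every path from $i$ to $K$ ends with a path from $j$ to $K$, so $E_j\subseteq E_i$.

**Theorem 5.2.** *Let $A$ be an $M$-matrix, $K\ne\emptyset$, and let $\mathcal E$ be given by (5.6). Call $P$ admissible if $PA$ is an $H_+$-matrix and LCP$(PA,Pq)$ has the same solution as LCP$(A,q)$ for every $q\in\mathcal Q_K$.*

**(a)** *A matrix $P$ for which $PA$ is an $H_+$-matrix is admissible if and only if*
$$p_{ij}=0\ \text{ for }j\notin E_i,\qquad p_{ij}\ge0\ \text{ for }j\in R. \tag{5.7}$$

**(b)** *$P_{\mathcal E}$ is admissible, and $\lambda_{\mathbf s}(P_{\mathcal E}A)\le\lambda_{\mathbf s}(PA)$ for every admissible $P$ and every schedule.*

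*Proof.* (a) Let $P$ be admissible, fix $j\in R$, and let $W$ be the set of all other indices. Define $z_j=0$ and $z_W=A_{WW}^{-1}(\mathbf 1_K)_W\ge0$, and put $q=e_j-Az$. Then $q_W=-(\mathbf 1_K)_W$ and $q_j\ge1$, so $q\in\mathcal Q_K$. The vector $z$ solves LCP$(A,q)$ with $v=e_j$. Hence $Pe_j$ is nonnegative and complementary to $z$. If $j\notin E_i$, some path from $i$ to $K$ avoids $j$. Lemma 2.2 then gives $z_i>0$, so $p_{ij}=0$. This proves (5.7).

Conversely, assume (5.7) and let $q\in\mathcal Q_K$. We first show that
$$j\in E_i\cap R\ \text{ and }\ z_j^*=0\quad\Longrightarrow\quad z_i^*=0. \tag{5.8}$$
Let $V=\{l:j\in E_l\}$, which is a subset of $R$ containing $j$. Every arc leaving a vertex $l\in V\setminus\{j\}$ ends in $V$, since otherwise $l$ would have a path to $K$ avoiding $j$. Suppose that $t=\max_{l\in V}z_l^*/x_l$ is positive. It is then attained at some $l\ne j$, and
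$$0=v_l^*=(Az^*)_l+q_l\ge t(Ax)_l>0.$$
This contradiction proves (5.8).

By Lemma 3.1, $v_K^*=0$, so (5.7) gives $Pv^*\ge0$. If $(Pv^*)_i>0$, then $v_j^*>0$ for some $j\in E_i\cap R$. Thus $z_j^*=0$, and $z_i^*=0$ by (5.8). Hence $z^*$ is the solution of LCP$(PA,Pq)$.

(b) By Lemma 3.2, $P_{\mathcal E}\ge0$ and $P_{\mathcal E}A$ is an $M$-matrix. So $P_{\mathcal E}$ is admissible by (a). The inequality follows from (a) and Lemma 5.2. $\square$

The proof of (4.2) uses only that $PA$ is an $H_+$-matrix and that the solution is preserved. Iteration (3.4) therefore converges to $z^*$ for every admissible $P$ and every $q\in\mathcal Q_K$.

## 6. Examples

**Example 6.1** (failure of (1.3) for the preconditioner of [10]). Let
$$A=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad q=\begin{pmatrix}-1\\-4\end{pmatrix}.$$
Then $z^*=(0,4)^\top$ and $v^*=(1,0)^\top$. The preconditioner of [10] is $P=A$, and
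$$PA=\begin{pmatrix}5/4&1\\1&5/4\end{pmatrix}$$
is an $H_+$-matrix. The eigenvalues of $F^{-1}G$ solve $8t^2-t-1=0$, and those of $\bar F^{-1}\bar G$ solve $25t^2-8t-8=0$. Hence
$$\rho(F^{-1}G)=\frac{1+\sqrt{33}}{16}\approx0.42<0.75\approx\frac{4+6\sqrt6}{25}=\rho(\bar F^{-1}\bar G).$$
In addition, $Pv^*=(1,1/2)^\top$ is not complementary to $z^*$, so the solution changes.

With $x=(1,1)^\top$, formula (3.1) gives $\tau=4$ and $K=\{2\}$. Then
$$P_1A=\begin{pmatrix}3/4&0\\1/2&1\end{pmatrix},$$
whose Gauss–Seidel factor is $0$.

**Example 6.2** (sharpness of (5.3)). Let the graph of $A$ be a single cycle, made of $a\ge2$ vertices of $R$ followed by an even number $b\ge2$ of vertices of $K$. Thus $n=a+b$ and $\delta=b/n$. Take $D=I$, give each arc the entry $-\theta$ with $0<\theta<1$, and let $q=-\mathbf 1_K$.

For $P_*$, call all vertices of $K$ *skipped*. For $P_1$, call the first, third, fifth, … vertices of $K$ skipped. The other $m=(1-\varepsilon)n$ vertices are *retained*, where $\varepsilon=\delta$ or $\delta/2$, respectively. The matrix $PA$ has unit diagonal. Its graph has exactly one cycle, which runs through the retained vertices, and the moduli of its entries along this cycle have product $\theta^n$.

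Traverse the original cycle from a retained vertex whose predecessor is skipped. Order the retained vertices increasingly along the way and the skipped vertices decreasingly. Place all skipped vertices before all retained ones. After relabeling, this is the natural order.

The cycle of $A$ now has $m$ ascending and $n-m$ descending arcs. The cycle of $PA$ has $m-1$ ascending arcs and one descending arc. By (5.4), $\lambda=\lambda_s(A)$ and $\mu=\lambda_s(PA)$ satisfy
$$\theta^n\lambda^{-m}g(\lambda)^{n-m}=1,\qquad \theta^n\mu^{-(m-1)}g(\mu)=1.$$
As $\theta\uparrow1$, both factors tend to $1$. Since $\log g(t)\sim-(1-\gamma)\log t$ as $t\uparrow1$,
$$\frac{\log\mu}{\log\lambda}\longrightarrow\frac{m+(1-\gamma)(n-m)}{m-\gamma}.$$
As $n\to\infty$ with $\delta$ fixed, this limit tends to $\eta(\varepsilon)$. So no larger exponent is valid in (5.3).

**Example 6.3** (gain from the sign pattern). Let $A=\operatorname{tridiag}(-1,2,-1)$ with $n\ge4$, let $K=\{1\}$, and use the Gauss–Seidel sweep.

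The principal submatrix of $P_*A$ on $\{3,\dots,n\}$ is $\frac12\operatorname{tridiag}(-1,2,-1)$. Its Jacobi matrix has spectral radius $c=\cos\frac{\pi}{n-1}$. All off-diagonal entries of $f(t)$ are at least $(1+t)/(2t)$. By (5.4), $\lambda_s(P_*A)<t$ therefore requires $c(1+t)<2t$. By Lemma 5.2, every $P$ with off-diagonal entries only in column $1$ and with $PA$ an $H_+$-matrix satisfies
$$\lambda_s(PA)\ge\lambda_s(P_*A)\ge\frac{c}{2-c}\ge1-\frac{\pi^2}{(n-1)^2}.$$
This includes the preconditioner of [8, 10].

In contrast, (5.6) gives $E_i=\{1,\dots,i\}$. So $P_{\mathcal E}A$ is upper triangular, and $\lambda_s(P_{\mathcal E}A)=0$.

## 7. Conclusions

With signed multipliers and the index set (3.1), the comparison (1.3) holds for every $H_+$-matrix and every $q\not\ge0$. It extends to all schedules with $0\le\beta\le\alpha\le1$. For single sweeps with $P_1$ or $P_*$, it is strict when $A$ is irreducible and $n\ge2$, and it has the sharp form (5.3) when $\alpha=1$. Theorems 5.1(d) and 5.2 identify the best left preconditioners for a known set of positive components and, for $M$-matrices, for a known sign pattern of $q$.

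These results concern the spectral radius of the error majorant, as does (1.3). They do not compare running times: $P_1$ has no more nonzero entries than $A$, but $P_*$ and $P_{\mathcal E}$ require linear solves, and all three can create fill-in in $PA$.
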